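# Noise level estimation for sums of exponentials based on a non-Hermitian perturbation of the Hankel matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic low-rank Hankel denoising of Nuclear Magnetic Resonance (NMR) signals requires the noise level, which is commonly read from the last samples. We ask how accurately it can be determined at all. The data are $2N+1$ samples of a sum of $R$ exponentials in complex white Gaussian noise, with no assumption on separation, amplitudes or speed of decay. For $1\le R\le(1-\delta)N$ with $\delta>0$ fixed, the minimax relative error for the variance has order, in probability,
$$\frac1{\sqrt N}+\frac{R}{N\log(e+R^2/N)}.$$
A polynomial-time estimator attains this rate without knowing $R$. It uses the eigenvalues of the Hermitian dilation of the Hankel matrix after synthetic noise of negative variance has been added. The estimator remains consistent when $N-R\gg N/\sqrt{\log N}$. Conversely, if decay factors of either sign are allowed and $N-R\le N/\log^4N$, no estimator reliably finds the noise level within any fixed factor. The exact power of the logarithm at this breakdown is left open.

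## I. Introduction

An NMR spectrometer records a Free Induction Decay (FID), which is modeled as a sum of damped exponentials in Gaussian noise. The Hankel matrix of the clean signal has low rank, and many denoising methods rely on this property. Qiu et al. [1] proposed an automatic regularization parameter for one of them, the convex method CHORD. The only unknown in their rule is the standard deviation $\sigma$ of the noise.

They estimate $\sigma$ from the last 100 samples, and observe that a shorter tail fluctuates more while a longer one contains signal. A tail of fixed length cannot give a vanishing relative error. If one strong line has not decayed, the bias is arbitrarily large for every length. This raises the question of how much the whole record says about $\sigma$.

Three lines of work come close to this question.

For a mean that is $R$-sparse in a known orthonormal basis of $\mathbb R^d$, the empirical characteristic function can be used, following Jin and Cai [2]. Comminges et al. [3] proved that the optimal relative error for $\sigma^2$ is
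$$\max\Big\{\frac1{\sqrt d},\ \frac{R}{d\,(1+\log_+(R^2/d))}\Big\}\tag{1}$$
when $R/d$ is below a small constant. Kotekal and Gao [4] extended this to $R<d/2$. These results cover undamped lines on the Fourier grid. A single damped or off-grid line, however, can make every Fourier coefficient arbitrarily large.

For a low-rank matrix with independent noise entries, $\sigma$ is estimated from the bulk of the singular values [5], [6]. This relies on the Marchenko–Pastur law, which Hankel noise does not obey.

Finally, one can denoise first and measure the residual. Near-minimax denoisers exist for separated frequencies [7] and for arbitrary exponentials [8]. Their guarantees on the squared error are $\sigma^2R$ times logarithmic factors, and give no consistent noise estimate when $R$ is proportional to $N$.

In this paper, we show that the rate (1) can be attained for all signals of Hankel rank at most $(1-\delta)N$. Arbitrary damping, off-grid frequencies and overlapping lines therefore cost only a constant factor. We also locate, up to a power of $\log N$, the rank deficiency at which estimation over the low-rank Hankel class breaks down. This happens while $N/\log^4N$ residual degrees of freedom still remain.

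Section II recalls the model. Section III presents the estimator and the theorems. Section IV discusses consequences for CHORD and for multidimensional data, and Section V concludes. The theorems are proved in the Supplementary.

Vectors and matrices are written in bold. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The trace divided by the matrix size is $\overline{\operatorname{tr}}$, and $\mathrm{TV}$ is the total variation distance between laws. The law $\mathcal{CN}(\nu,v)$ has density proportional to $e^{-|\zeta-\nu|^2/v}$. Constants $c,C,C_\alpha$ may change from line to line. Throughout, $m=N+1$.

## II. Connection to prior work

The signal is
$$x_0(t)=\sum_{r=1}^Ra_re^{(2\pi\mathrm if_r-\tau_r)t},\qquad t=0,\dots,2N,\tag{2}$$
with complex $a_r$ and real $f_r,\tau_r$. A physical FID has $\tau_r\ge0$. We call a complex random vector *standard* if the real and imaginary parts of its entries are i.i.d. $\mathcal N(0,1)$. One observes $\mathbf y=\mathbf x_0+\mathbf z$, where $\mathbf z/\sigma$ is standard.

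Let $\mathcal R\mathbf x=(x_{i+j})_{i,j=0}^N$ be the square Hankel matrix. Every signal (2) belongs to
$$\mathcal S_R=\{\mathbf x\in\mathbb C^{2N+1}:\operatorname{rank}\mathcal R\mathbf x\le R\}.$$
CHORD returns
$$\hat{\mathbf x}_\lambda=\arg\min_{\mathbf x}\ \|\mathcal R\mathbf x\|_*+\frac\lambda2\|\mathbf y-\mathbf x\|_2^2,\tag{3}$$
and the rule of [1] has the form $\lambda=c_N/\sigma$.

Several of our tools are borrowed. Canceling Gaussian noise by imaginary Gaussian noise goes back to Stefanski [9]. Lemma 1 below is a Wegner-type estimate; see [10] for matrices with independent entries. Its proof combines the usual Gaussian integration by parts for resolvents with subharmonicity and the Hankel structure. The impossibility proof uses moment matching [11], [12], the Loewner equations of rational interpolation [13], and the decoupling argument of Aizenman and Molchanov [14].

## III. An automatic estimate of the noise level

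### A. The estimator

Define the Hermitian matrix
$$\mathcal D\mathbf x=\frac1{\sqrt{2m}}\begin{pmatrix}\mathbf 0&\mathcal R\mathbf x\\(\mathcal R\mathbf x)^H&\mathbf 0\end{pmatrix}$$
and the entire function
$$F(u)=\frac{\sin^2(u/2)}{(u/2)^2}=\int_{-1}^1(1-|t|)e^{\mathrm itu}\,dt.\tag{4}$$
Draw one standard vector $\mathbf g$, independent of $\mathbf y$. For $s\ge0$ and $T>0$, put
$$S(s,T)=\operatorname{Re}\,\overline{\operatorname{tr}}\,F\big(T\,\mathcal D\mathbf y+\mathrm iT\sqrt s\,\mathcal D\mathbf g\big).\tag{5}$$

The added matrix is anti-Hermitian. In expectation, it lowers the noise variance from $\sigma^2$ to $\sigma^2-s$. Thus $S(s,T)$ is a soft count of the singular values below $1/T$ that one would see at the reduced noise level. We will show that this count can be large only if little noise remains, whatever the signal is.

Fix $\alpha\in(0,1/4)$. Let $\varsigma_1\le\dots\le\varsigma_m$ be the singular values of $\mathcal R\mathbf y/\sqrt{2m}$. Define a pilot estimate and a margin by
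$$\bar\sigma=\frac4\alpha\min_{k\in\{1,2,4,\dots\},\,k\le m}\Big(\frac mk\Big)^2\varsigma_k,\qquad
\varepsilon(s,T)=\frac{2(1+T^2\bar\sigma^2)e^{2T^2s}}{\sqrt{\alpha m}}.$$
Let $\psi(u)=(1-u)_+/u^2$ for $u>0$, and $\psi(u)=\infty$ otherwise. The estimator is
$$\hat\sigma^2=\min\Big\{\bar\sigma^2,\ \min_{s,T}\Big[s+\frac{12}{T^2}\,\psi\big(S(s,T)-\varepsilon(s,T)\big)\Big]\Big\}.\tag{6}$$
Here $s$ ranges over $\{j\bar\sigma^2/m:0\le j\le m\}$, and $T$ over the integer powers of two in $[1/(8\bar\sigma),m/\bar\sigma]$. The computation needs one singular value decomposition and the eigenvalues of $m+1$ matrices of size $2m$. It does not use $R$.

### B. The bounds on the estimation error

For $0\le R\le N$, set
$$\phi=\frac1{\sqrt m}+\frac{Rm}{(m-R)^2\log(e+R^2/m)}.$$

**Theorem 1.** *Let $\sigma>0$.*

*(i) For every $\mathbf x_0\in\mathbb C^{2N+1}$, we have $\hat\sigma\ge\sigma$ with probability at least $1-2\alpha$.*

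*(ii) There are $C_\alpha$ and $N_\alpha$, depending only on $\alpha$, with the following property. If $N\ge N_\alpha$, $0\le R\le N$, $\phi\le1$ and $\mathbf x_0\in\mathcal S_R$, then with probability at least $1-3\alpha$,*
$$\sigma^2\le\hat\sigma^2\le(1+C_\alpha\phi)\,\sigma^2.$$

The corresponding lower bound is a direct consequence of [3].

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $1\le R\le N$ and every possibly randomized estimator $\tilde\sigma$,*
$$\sup\ \mathbb P\Big(\Big|\frac{\tilde\sigma^2}{\sigma^2}-1\Big|\ge c\Big[\frac1{\sqrt m}+\frac R{m\log(e+R^2/m)}\Big]\Big)\ge c.$$
*The supremum is over $\sigma>0$ and the signals (2) with all $\tau_r\ge0$.*

For $1\le R\le(1-\delta)N$, the two bounds agree up to a factor depending on $\alpha$ and $\delta$. They give the minimax rate both for physical FIDs and for $\mathcal S_R$. For example, the rate is $N^{-1/2}$ with $\sqrt N$ lines, and $1/\log N$ with $0.99N$ lines.

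### C. The breakdown near full rank

If $(N-R)\sqrt{\log N}/N\to\infty$, then $\phi\to0$. Letting $\alpha\to0$ slowly enough makes $\hat\sigma/\sigma\to1$ in probability, uniformly over $\mathcal S_R$ and $\sigma$.

The model has $2R$ complex parameters and $2N+1$ complex observations. Counting parameters therefore suggests that $N-R\to\infty$ should suffice. The next theorem shows that it does not.

**Theorem 3.** *Fix $0<\sigma_0<\sigma_1$, and let $N-N/\log^4N\le R\le N$. There are a deterministic signal $\mathbf x_1$ and a random signal $\mathbf x_0$, both of the form (2) with decay factors of either sign, such that*
$$\mathrm{TV}(\mathbf x_0+\sigma_0\mathbf g,\ \mathbf x_1+\sigma_1\mathbf g)\to0\qquad(N\to\infty),$$
*where $\mathbf g$ is standard and independent of $\mathbf x_0$. Consequently, for every fixed $D>1$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\sigma}\ \sup_{\mathbf x_0\in\mathcal S_R,\ \sigma>0}\mathbb P\big(\tilde\sigma/\sigma\notin[1/D,D]\big)\ge\frac12.$$

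## IV. Discussions

### A. The effect on CHORD

In the experiments of [1], CHORD performs almost equally well with the true and the estimated noise level. With (6), there is a guarantee of this kind that needs no signal-free tail.

**Corollary 1.** *Let $\lambda=c_N/\sigma$ and $\hat\lambda=c_N/\hat\sigma$ for any $c_N>0$. If $\mathbf x_0\in\mathcal S_R$, $1\le R\le N/2$ and $N$ is large enough in terms of $\alpha$, then with probability at least $1-4\alpha$,*
$$\|\hat{\mathbf x}_{\hat\lambda}-\mathbf x_0\|_2\le(1+C_\alpha\phi)\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2+C_\alpha\sigma\big(1+R/\sqrt N\big).$$

*Proof.* The vector $\lambda(\mathbf y-\hat{\mathbf x}_\lambda)$ is a subgradient of $\|\mathcal R\cdot\|_*$ at $\hat{\mathbf x}_\lambda$, and likewise for $\hat\lambda$. Monotonicity of the subdifferential gives
$$\|\hat{\mathbf x}_{\hat\lambda}-\hat{\mathbf x}_\lambda\|_2\le|\lambda/\hat\lambda-1|\,\|\mathbf y-\hat{\mathbf x}_\lambda\|_2\le|\hat\sigma/\sigma-1|\big(\|\mathbf z\|_2+\|\hat{\mathbf x}_\lambda-\mathbf x_0\|_2\big).$$
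With probability at least $1-\alpha$, we have $\|\mathbf z\|_2^2\le4m\sigma^2/\alpha$. Now use Theorem 1 and $\phi\sqrt m\le1+4R/\sqrt m$. ∎

### B. Multidimensional signals

Let $\Gamma\subset\mathbb Z^d$ have $m$ points, and let $\mathcal R\mathbf x=(x_{i+j})_{i,j\in\Gamma}$ for a signal observed on $\Gamma+\Gamma$. The proof of Theorem 1 applies word for word, with indices in $\Gamma$ and $N$ read as $m-1$. Its constants depend neither on $d$ nor on the shape of $\Gamma$.

## V. Conclusion

A single FID with at most $(1-\delta)N$ lines determines its noise level at the same rate as a sparse vector in a known basis. Over the low-rank Hankel class, consistent estimation breaks down at a rank deficiency between $N/\log^4N$ and $N/\sqrt{\log N}$.

We have not closed the gap between these two powers, and we have not proved Theorem 3 under the restriction $\tau_r\ge0$. The constants in (6) were chosen for the proof. We report no experiments and make no claim about performance on short records.

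## References

[1] T. Qiu, W. Liao, D. Guo, D. Liu, X. Wang, J.-F. Cai, and X. Qu, "An auto-parameter denoising method for nuclear magnetic resonance spectroscopy based on low-rank Hankel matrix," arXiv:2001.11815, 2020.

[2] J. Jin and T. T. Cai, "Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons," *J. Amer. Statist. Assoc.*, vol. 102, 2007.

[3] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, 2021. Numbering as in arXiv:1802.04230.

[4] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[5] A. Shabalin and A. Nobel, "Reconstruction of a low-rank matrix in the presence of Gaussian noise," *J. Multivariate Anal.*, vol. 118, 2013.

[6] M. Gavish and D. L. Donoho, "The optimal hard threshold for singular values is $4/\sqrt3$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

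[7] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[8] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[9] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, vol. 18, 1989.

[10] L. Erdős and H. C. Ji, "Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices," arXiv:2301.04981.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[12] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[13] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA J. Math. Control Inform.*, vol. 3, 1986.

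[14] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: an elementary derivation," *Comm. Math. Phys.*, vol. 157, 1993.

[15] D. S. Bernstein, "Inequalities for the trace of matrix exponentials," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[17] W. Gautschi, *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

# Supplementary

## S1. The proof of Theorem 1

Let $\mathbf e_k$ be the coordinate vectors and $\mathbf B_k=\mathcal R\mathbf e_k$. List the matrices $\mathcal D\mathbf e_k$ and $\mathcal D(\mathrm i\mathbf e_k)$ as $\mathbf A_j$. They are Hermitian and mutually orthogonal in the Frobenius inner product. Since $\|\mathbf B_k\|_F^2\le m$ and $\sum_k\mathbf B_k^2=m\mathbf I$,
$$\|\mathbf A_j\|_F\le1,\qquad\sum_j\mathbf A_j^2=\mathbf I.\tag{7}$$
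For standard $\mathbf g$, we have $\mathcal D\mathbf g=\sum_j\gamma_j\mathbf A_j$ with i.i.d. $\gamma_j\sim\mathcal N(0,1)$. Put $p=1-R/m$. We need four lemmas.

**Lemma 1.** *For any $\mathbf x$, $v\ge0$ and $h>0$, the number*
$$\rho=\mathbb E\,\overline{\operatorname{tr}}\ h\big(h\mathbf I+(\mathcal D(\mathbf x+\sqrt v\,\mathbf g))^2\big)^{-1}$$
*satisfies $\rho+(v/h)\rho^2\le1$.*

*Proof.* Put $\mathbf X=\mathcal R\mathbf x/\sqrt{2m}$ and $\mathbf W=\sqrt{v/m}\sum_k\xi_k\mathbf B_k$, where $\xi_k=g_k/\sqrt2\sim\mathcal{CN}(0,1)$. Let $\mathbf Y=\mathbf X+\mathbf W$ and $\mathbf P=(h\mathbf I+\mathbf Y^H\mathbf Y)^{-1}$. Since $\mathbf Y$ is symmetric, $(h\mathbf I+\mathbf Y\mathbf Y^H)^{-1}$ is the entrywise conjugate $\overline{\mathbf P}$. Hence $m\rho=h\,\mathbb E\operatorname{tr}\mathbf P$, and
$$m=m\rho+\mathbb E\operatorname{tr}(\mathbf P\mathbf Y^H\mathbf X)+\mathbb E\operatorname{tr}(\mathbf P\mathbf Y^H\mathbf W).\tag{8}$$

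For $\zeta\in\mathbb C$, consider the smooth function
$$U(\zeta)=\mathbb E\log\det\big(h\mathbf I+(\zeta\mathbf X+\mathbf W)^H(\zeta\mathbf X+\mathbf W)\big).$$
By the Cauchy–Binet formula, the determinant is a sum of squared moduli of polynomials in $\zeta$. So $U$ is subharmonic. It is radial, because $e^{\mathrm i\theta}\mathbf W$ has the law of $\mathbf W$. It is therefore nondecreasing in $|\zeta|$. The second term on the right of (8) is the Wirtinger derivative $\partial_\zeta U(1)$, and is thus nonnegative.

For the third term, we compute
$$\partial_{\bar\xi_k}(\mathbf P\mathbf Y^H)=\sqrt{v/m}\;\mathbf P\mathbf B_k(\mathbf I-\mathbf Y\mathbf P\mathbf Y^H)=h\sqrt{v/m}\;\mathbf P\mathbf B_k\overline{\mathbf P}.$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(\mathbf P\mathbf Y^H\mathbf W)=\frac{vh}m\,\mathbb E\sum_k\operatorname{tr}(\mathbf P\mathbf B_k\overline{\mathbf P}\mathbf B_k).$$
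The last sum adds $P_{ij}\overline{P_{i'j'}}$ over all indices with $j+i'=j'+i$. It therefore equals
$$\sum_l\Big|\sum_{i-j=l}P_{ij}\Big|^2\ge(\operatorname{tr}\mathbf P)^2.$$
By Jensen's inequality, the third term is at least $m(v/h)\rho^2$. Divide (8) by $m$. ∎

**Lemma 2.** *For every $\mathbf x_0$, $\mathbb P(\bar\sigma<\sigma)\le\alpha$. If $\mathbf x_0\in\mathcal S_R$ with $R\le N$, then $\mathbb P(\bar\sigma>91\alpha^{-3/2}p^{-2}\sigma)\le\alpha$.*

*Proof.* Lemma 1 with $v=\sigma^2$ and $h=t^2$ gives $\rho\le t/\sigma$. The expected number of $\varsigma_j\le t$ is at most $2m\rho$, so $\mathbb P(\varsigma_k\le t)\le2mt/(k\sigma)$. Take $t=\alpha\sigma k^2/(4m^2)$ and sum over the powers of two $k\le m$. The total is $\sum_k\alpha k/(2m)\le\alpha$.

For the second claim, let $q=m-R$, and let $\mathbf V$ have $q$ orthonormal columns in the kernel of $\mathcal R\mathbf x_0$. Let $k$ be the largest power of two not exceeding $q/2+1$. Then $q/4<k\le q$. By the Courant–Fischer theorem,
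$$\frac q2\,\varsigma_k^2\le(q-k+1)\varsigma_k^2\le\frac{\|(\mathcal R\mathbf z)\mathbf V\|_F^2}{2m}.$$
The right side has mean $q\sigma^2$. Hence $\varsigma_k\le\sigma\sqrt{2/\alpha}$ with probability at least $1-\alpha$. Finally, $(m/k)^2\le16/p^2$ and $64\sqrt2<91$. ∎

**Lemma 3.** *Let $\mu(s,T)=\mathbb ES(s,T)$ and $0\le s\le\sigma^2$. For every $\mathbf x_0$,*
$$\sigma^2\le s+12T^{-2}\psi(\mu(s,T)).\tag{9}$$
*If $\mathbf x_0\in\mathcal S_R$, then also*
$$\mu(s,T)\ge p-\tfrac13T\sqrt{\sigma^2-s}.\tag{10}$$

*Proof.* The function $\mathbf c\mapsto\overline{\operatorname{tr}}F(T\mathcal D\mathbf x_0+T\sum_jc_j\mathbf A_j)$ is entire of exponential type. Its Gaussian expectations can thus be computed term by term from its Taylor series. For independent $\gamma,\gamma'\sim\mathcal N(0,1)$, the variables $\sigma\gamma+\mathrm i\sqrt s\gamma'$ and $\sqrt{\sigma^2-s}\,\gamma$ both have moment generating function $e^{(\sigma^2-s)t^2/2}$. Their powers have equal means, and so
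$$\mu(s,T)=\mathbb E\,\overline{\operatorname{tr}}F\big(T\mathcal D(\mathbf x_0+\sqrt{\sigma^2-s}\,\mathbf g)\big).\tag{11}$$

For real $u$, we have $0\le F(u)\le(1+u^2/12)^{-1}$. This follows from $\csc^2t\ge t^{-2}+1/3$, which holds for $|t|<\pi$ by the Laurent series and trivially otherwise. Thus $\mu(s,T)\le\rho$, where $\rho$ is as in Lemma 1 with $h=12/T^2$ and $v=\sigma^2-s$. That lemma says $v\le h\psi(\rho)$. Since $\psi$ is nonincreasing, (9) follows.

If $\mathbf x_0\in\mathcal S_R$, at least a fraction $p$ of the eigenvalues of $\mathcal D\mathbf x_0$ vanish. Hence $\overline{\operatorname{tr}}F(T\mathcal D\mathbf x_0)\ge p$. For Hermitian matrices, $\|e^{\mathrm i\mathbf M}-e^{\mathrm i\mathbf M'}\|_F\le\|\mathbf M-\mathbf M'\|_F$. With (4) and $\int_{-1}^1(1-|t|)|t|\,dt=1/3$, this gives
$$|\overline{\operatorname{tr}}F(\mathbf M)-\overline{\operatorname{tr}}F(\mathbf M')|\le\tfrac13\big(\overline{\operatorname{tr}}(\mathbf M-\mathbf M')^2\big)^{1/2}.$$
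Apply this in (11) and use $\mathbb E\,\overline{\operatorname{tr}}(\mathcal D\mathbf g)^2=1$ to obtain (10). ∎

**Lemma 4.** *For every $\mathbf x_0$, with probability at least $1-\alpha$,*
$$|S(s,T)-\mu(s,T)|\le\frac{2(1+T^2\sigma^2)e^{2T^2s}}{\sqrt{\alpha m}}$$
*simultaneously for all $s\in[0,\sigma^2]$ and $T\in2^{\mathbb Z}$.*

*Proof.* We use two published inequalities:

- For every square matrix, $\|e^{\mathbf M}\|_F^2\le\operatorname{tr}e^{\mathbf M+\mathbf M^H}$ [15].
- For Hermitian $\mathbf M_j$ and i.i.d. $\gamma_j\sim\mathcal N(0,1)$, $\mathbb E\operatorname{tr}\exp(\sum\gamma_j\mathbf M_j)\le\operatorname{tr}\exp(\frac12\sum\mathbf M_j^2)$ [16, Chs. 3–4].

For $|t|\le1$ and $r\in\mathbb C$, let $\mathbf K=\exp(\mathrm itT\mathcal D\mathbf y-tTr\mathcal D\mathbf g)$. These inequalities and (7) give a bound that does not involve the signal:
$$\mathbb E\|\mathbf K\|_F^2\le\mathbb E\operatorname{tr}e^{-2tT(\operatorname{Re}r)\mathcal D\mathbf g}\le2m\,e^{2T^2|r|^2}.$$

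The derivatives of $\overline{\operatorname{tr}}\mathbf K$ in the real coordinates of $\mathbf z/\sigma$ and of $\mathbf g$ are $\mathrm itT\sigma\,\overline{\operatorname{tr}}(\mathbf A_j\mathbf K)$ and $-tTr\,\overline{\operatorname{tr}}(\mathbf A_j\mathbf K)$. By Bessel's inequality and (7), $\sum_j|\operatorname{tr}(\mathbf A_j\mathbf K)|^2\le\|\mathbf K\|_F^2$. The Gaussian Poincaré inequality now yields
$$\mathbb E|\overline{\operatorname{tr}}\mathbf K-\mathbb E\,\overline{\operatorname{tr}}\mathbf K|^2\le\frac{t^2T^2(\sigma^2+|r|^2)}{2m}e^{2T^2|r|^2}.\tag{12}$$

Fix $T$ and put $u_0=T^2\sigma^2$. Average $\overline{\operatorname{tr}}F(T\mathcal D\mathbf y\pm\mathrm iTr\mathcal D\mathbf g)$ over the two signs and subtract the mean. The result is an entire function $\Delta$ of $u=T^2r^2$, and $\Delta(T^2s)=S(s,T)-\mu(s,T)$ for $s\ge0$. By (4), (12) and Minkowski's inequality,
$$\|\Delta(u)\|_{L^2}\le e^{|u|}\sqrt{\frac{u_0+|u|}{18m}}.$$
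For $0\le u\le u_0$, Cauchy's formula on a circle of radius one gives $\|\Delta'(u)\|_{L^2}\le e^{u+1}\sqrt{(2u_0+1)/(18m)}$.

Define $\Xi_T=\sup_{0\le u\le u_0}e^{-2u}|\Delta(u)|$. Then $\Xi_T\le|\Delta(0)|+\int_0^{u_0}e^{-2u}|\Delta'(u)|\,du$, so
$$\|\Xi_T\|_{L^2}\le\frac{\sqrt{u_0}+e\sqrt{2u_0+1}\,\min(1,u_0)}{\sqrt{18m}}\le(1+e\sqrt3)\sqrt{\frac{u_0}{18m}}\le\sqrt{\frac{2u_0}m}.$$
As $T$ runs over $2^{\mathbb Z}$, the numbers $u_0$ form a geometric sequence of ratio 4, and $\sum_T\min(u_0,1/u_0)\le2$. Hence
$$\mathbb E\sum_T\frac{\Xi_T^2}{(1+T^2\sigma^2)^2}\le\frac4m.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* (i) Suppose that $\bar\sigma\ge\sigma$ and that the event of Lemma 4 holds. This has probability at least $1-2\alpha$. A bracket in (6) with $s>\sigma^2$ exceeds $\sigma^2$. If $s\le\sigma^2$, then $S-\varepsilon\le\mu$, and the bracket is at least $\sigma^2$ by (9).

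(ii) Suppose in addition that $\bar\sigma\le91\alpha^{-3/2}p^{-2}\sigma$. Put $\ell=\log(e+R^2/m)$, so that
$$\phi=m^{-1/2}+\frac{1-p}{p^2\ell}.$$
The assumption $\phi\le1$ implies $p^{-2}\le4\ell$.

Choose $T\in2^{\mathbb Z}$ with $\ell/48<T^2\sigma^2\le\ell/12$. Then $1/7\le T\bar\sigma\le C_\alpha\ell^{3/2}$, so $T$ is admissible for large $N$. Let $s$ be the largest grid point not exceeding $\sigma^2$. Then
$$\tfrac13T\sqrt{\sigma^2-s}\le\frac{T\bar\sigma}{3\sqrt m}\le\varepsilon,$$
where $\varepsilon=\varepsilon(s,T)$. By (10) and Lemma 4, $S-\varepsilon\ge p-3\varepsilon$. Moreover,
$$\varepsilon\le\frac{C_\alpha e^{3T^2\sigma^2}}{p^4\sqrt m}\le\frac{C_\alpha(e+R^2/m)^{1/4}}{p^4\sqrt m}\le C_\alpha m^{-1/4}\log^2m.\tag{13}$$
Thus $3\varepsilon\le p/2$ for $N\ge N_\alpha$, and (6) gives
$$\frac{\hat\sigma^2}{\sigma^2}-1\le\frac{12\,\psi(p-3\varepsilon)}{T^2\sigma^2}\le C\,\frac{1-p+3\varepsilon}{p^2\ell}.$$
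If $p<1/2$, then $3\varepsilon\le1-p$. If $p\ge1/2$, the middle bound in (13) gives $\varepsilon\le C_\alpha(m^{-1/2}+1-p)$. In both cases the right side is at most $C_\alpha\phi$. ∎

## S2. The proof of Theorem 2

Consider an observation from $\mathcal N(\boldsymbol\theta,\sigma^2\mathbf I_d)$, where $\boldsymbol\theta\in\mathbb R^d$ has at most $R$ nonzero entries and $1\le R\le d$. Proposition 7(ii) of [3], with an indicator loss, states the following. For every estimator, the supremum over $\boldsymbol\theta$ and $\sigma$ of the probability that $|\tilde\sigma^2/\sigma^2-1|$ is at least $c$ times (1) is at least $c'$. Both constants are absolute and positive.

The statement extends to randomized estimators with $c'/2$. Indeed, replacing an estimator by its conditional median given the data at most doubles the probability of missing an interval.

Take $d=4N+2$, identify $\mathbb R^d$ with $\mathbb C^{2N+1}$, and apply the unitary inverse Fourier transform. The noise keeps its law, and $\boldsymbol\theta$ becomes a signal (2) with all $\tau_r=0$. For this $d$, the quantity (1) is at least a constant multiple of the rate in Theorem 2. ∎

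## S3. The proof of Theorem 3

We represent the excess noise, on top of a large fixed signal, by $m$ exponentials. We then remove many of them without noticeably changing the law of the observation.

We work with $2m$ samples, since dropping the last one cannot increase total variation. By scaling, assume $2(\sigma_1^2-\sigma_0^2)=1$. Then $\sigma_1\mathbf g$ has the law of $\boldsymbol\xi+\mathbf z$, where the vectors are independent and have i.i.d. $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,2\sigma_0^2)$ entries, respectively. Throughout, $m$ is large, and "with high probability" means with probability tending to one.

### A. Interpolation coordinates

For $0\le j<m$, let $\omega_j=e^{2\pi\mathrm ij/m}$, and call $\zeta_j=m\omega_j$ a node. For $\mathbf u,\mathbf v\in\mathbb C^m$, define
$$\mathcal E(\mathbf u,\mathbf v)_t=\frac1{\sqrt m}\sum_j\Big(\omega_j^{t+2}v_j+\frac{t-m+1}m\,\omega_j^{t+1}u_j\Big),\qquad0\le t<2m.$$
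Apply unitary Fourier transforms to $\mathbf v$ and $\mathbf u$, and pair the times $t$ and $t+m$. Then $\mathcal E$ splits into blocks $\left(\begin{smallmatrix}1&\theta-1\\1&\theta\end{smallmatrix}\right)$ with $\theta=(t+1)/m\in(0,1]$. Each block has determinant 1 and squared Frobenius norm at most 3. So the singular values of $\mathcal E$ lie in $[1/\sqrt3,\sqrt3]$.

For a rational function $G$, let $\mathcal JG=(G(\zeta_j),G'(\zeta_j))_j$. The partial fraction expansion of $a^t/(a^m-1)^2$ in the variable $a$ reads
$$\Big(\mathcal E\mathcal J\frac1{ma-\zeta}\Big)_t=\frac{a^t}{\sqrt m\,(a^m-1)^2}.\tag{14}$$
Thus $\mathcal E\mathcal J$ turns each simple pole, other than zero or a node, into one exponential.

From now on, let $\mathbf w=(\mathbf u,\mathbf v)=\mathcal E^{-1}\boldsymbol\xi$. Its covariance lies between $\mathbf I/3$ and $3\mathbf I$. Given all other coordinates, $v_j$ has law $\mathcal{CN}(\nu,1/2)$ for some $\nu$, because its column in $\mathcal E$ has squared norm 2.

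Put
$$\Lambda=\lceil\log^{7/4}m\rceil,\qquad L=\lfloor m/\Lambda\rfloor,\qquad\Omega=\{0,\Lambda,\dots,(L-1)\Lambda\}.$$
Nodes at cyclic index distance $k$ are at least $4k$ apart. Hence, for $i\in\Omega$,
$$\sum_{j\in\Omega\setminus\{i\}}\frac1{|\zeta_i-\zeta_j|}\le\frac{\log m}\Lambda.\tag{15}$$
The subscript $\Omega$ denotes restriction to these nodes.

Consider the functions
$$G(\zeta)=\sum_{l=1}^L\frac{\beta_l}{b_l-\zeta},$$
with nonzero $\beta_l$ and distinct nonzero $b_l$ that are not nodes. Two such functions with the same $\mathcal J_\Omega G$ coincide, since the numerator of their difference has degree below $2L$ and has $2L$ zeros. So the rational map $(\mathbf b,\boldsymbol\beta)\mapsto\mathcal J_\Omega G\in\mathbb C^{2L}$ is injective up to relabeling. Its image has dimension $2L$ and therefore contains a nonempty Zariski open set. Almost surely there is a unique such $G$ with $\mathcal J_\Omega G=\mathbf w_\Omega$.

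Label its poles uniformly at random. The complex Jacobian of the map is $\prod_l\beta_l$ times a function of $\mathbf b$. By change of variables, the conditional density of $\boldsymbol\beta$ given $\mathbf b$ and $\mathbf w_{\Omega^c}$ is proportional to
$$\prod_l|\beta_l|^2\,\exp\big(-\|\mathcal E(\mathcal J_\Omega G,\mathbf w_{\Omega^c})\|_2^2\big).\tag{16}$$
Here $(\mathcal J_\Omega G,\mathbf w_{\Omega^c})$ is the vector with the indicated parts on $\Omega$ and $\Omega^c$.

### B. Poles with bounded residues

Let $I$ be the set of $i\in\Omega$ for which the disc $|\zeta-\zeta_i|\le3$ contains exactly one pole of $G$, and this pole is at distance at least $1/3$ from $\zeta_i$. The set $I$ depends only on $\mathbf b$. For $i\in I$, write $b_i$ for that pole and $\beta_i$ for its coefficient.

**Lemma 5.** *There is an absolute $c_0>0$ such that, with high probability, at least $c_0L$ indices $i\in I$ satisfy $|\beta_i|\le14$.*

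*Proof.* All indices in this proof lie in $\Omega$. Write $G$ with a monic denominator, and divide numerator and denominator by $\prod_j(\zeta-\zeta_j)$. This gives
$$G(\zeta)=\frac{\sum_jq_ju_j/(\zeta-\zeta_j)}{1+\sum_jq_j/(\zeta-\zeta_j)}\tag{17}$$
with all $q_j\ne0$. The conditions $G'(\zeta_i)=v_i$ become the Loewner equations
$$v_iq_i+\sum_{j\ne i}\frac{u_i-u_j}{\zeta_i-\zeta_j}\,q_j=-u_i.\tag{18}$$

*Step 1: finite moments.* Write $\mathbb E_{\mathbf u}$ for expectation given $\mathbf u$. The determinant of (18) is affine in each $v_i$, and the coefficient of $\prod v_i$ is 1. The conditional density of $\mathbf v_\Omega$ is bounded by a multiple of a product Gaussian density. For one Gaussian variable, $\mathbb E|av+a'|^{-3/2}\le C|a|^{-3/2}$ uniformly in $a'$. Integrating one variable at a time gives $\mathbb E_{\mathbf u}|\det|^{-3/2}<\infty$. By Cramer's rule and Hölder's inequality, $\mathbb E_{\mathbf u}|q_i|<\infty$.

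*Step 2: decoupling.* There is an absolute $c_1>0$ such that, for $v\sim\mathcal{CN}(\nu,1/2)$ and all $\nu,a\in\mathbb C$,
$$\mathbb E\frac{|v|}{|v-a|}\ge c_1\,\mathbb E\frac1{|v-a|}.\tag{19}$$
Indeed, Jensen's inequality gives $\mathbb E|v-a|^{-1}\ge(1+|\nu-a|)^{-1}$. The density of $v$ times $1+|v-\nu|$ is bounded, so
$$(1+|\nu-a|)\,\mathbb E\frac{\mathbf 1_{|v|\le r}}{|v-a|}\le\mathbb E\,\mathbf 1_{|v|\le r}\Big(1+\frac{1+|v-\nu|}{|v-a|}\Big)\le C(r^2+r).$$
Choose $r$ so that the last quantity is at most $1/2$. Then (19) holds with $c_1=r/2$.

By Cramer's rule, almost surely $q_i=a'/(v_i-a)$, where $a,a'$ do not depend on $v_i$. So (19) gives $c_1\mathbb E_{\mathbf u}|q_i|\le\mathbb E_{\mathbf u}|v_iq_i|$. Summing over $i$ and using (18) and (15),
$$c_1\sum_i\mathbb E_{\mathbf u}|q_i|\le\sum_i|u_i|+\frac{2\max_j|u_j|\,\log m}\Lambda\sum_i\mathbb E_{\mathbf u}|q_i|.$$
With probability at least $1-m^{-2}$, we have $\max_j|u_j|\le3\sqrt{\log m}$. The last term can then be absorbed, and $\sum_i\mathbb E_{\mathbf u}|q_i|\le C\sum_i|u_i|$.

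Define
$$\eta_i=\sum_{j\ne i}\frac{(1+|u_j|)|q_j|}{|\zeta_i-\zeta_j|}.$$
By (15), the expectation of $\sum_i\eta_i$ on the above event is $O(L\log^{3/2}m/\Lambda)=o(L)$. So with high probability, all but $o(L)$ indices have $\eta_i\le1/80$.

*Step 3: counting.* Fix a nonzero Lipschitz function $\chi:\mathbb C^2\to[0,1]$ supported where $1\le|u|,|v|\le2$. By the covariance bounds, $\sum_i\chi(u_i,v_i)$ has mean at least $2c_0L$ for an absolute $c_0>0$. Its variance is $O(L)$ by the Poincaré inequality. With high probability, at least $c_0L$ indices therefore satisfy
$$1\le|u_i|,|v_i|\le2,\qquad\eta_i\le1/80.$$

Fix such an index. By (18), $|q_i+u_i/v_i|\le2\eta_i$. Multiply the numerator and denominator of (17) by $\zeta-\zeta_i$. On the disc $|\zeta-\zeta_i|\le3$, we have $|\zeta-\zeta_j|\ge|\zeta_i-\zeta_j|/2$ for $j\ne i$. There the new denominator differs from $\zeta-\zeta_i-u_i/v_i$ by at most $8\eta_i\le0.1$. The new numerator has modulus at most $2|q_i|+6\eta_i<4.2$.

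Since $1/2\le|u_i/v_i|\le2$, Rouché's theorem gives exactly one pole in the disc. It lies at distance at least $0.4$ from $\zeta_i$, so $i\in I$. Integrating $G$ around the boundary gives $|\beta_i|\le3\cdot4.2/0.9=14$. ∎

### C. Removing poles

**Lemma 6.** *Let $r$ have density $re^{-r}$ on $(0,\infty)$, and let $K\ge1$ be an integer. There is a random variable $r'\ge0$ with*
$$\mathbb P(r'=0)=\frac2{(K+1)(K+2)}$$
*such that, for $0\le d\le1/8$,*
$$\mathrm{TV}\big(\sqrt{dr}\,e^{\mathrm i\varphi}+\xi,\ \sqrt{dr'}\,e^{\mathrm i\varphi}+\xi\big)\le\sum_{l>2K}(l+1)4^{-l}.$$
*Here $\varphi$ is uniform on $[0,2\pi]$, $\xi\sim\mathcal{CN}(0,1)$, and all variables are independent.*

*Proof.* Let the law of $r'$ be the Gauss–Radau rule for the weight $re^{-r}$, with a node at 0 and $K$ positive nodes [17]. This rule has positive weights and is exact up to degree $2K$. It underestimates the integral of any polynomial whose derivative of order $2K+1$ is nonnegative on $[0,\infty)$. Thus $0\le\mathbb Er'^l\le\mathbb Er^l=(l+1)!$, and the two moments agree for $l\le2K$.

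The weight at 0 is $1/\sum_{j=0}^Kp_j(0)^2$, where $p_j$ are the orthonormal Laguerre polynomials for this weight. They satisfy $p_j(0)^2=j+1$, which gives the stated mass.

Both laws to be compared are rotation invariant. Given $r$, the squared modulus has the Gamma law with shape $1+n$, where $n$ is Poisson with mean $dr$. It is therefore enough to compare the two Poisson mixtures. Expanding the exponential gives
$$\sum_n\Big|\mathbb E\frac{e^{-dr}(dr)^n}{n!}-\mathbb E\frac{e^{-dr'}(dr')^n}{n!}\Big|\le\sum_l\frac{(2d)^l}{l!}\,|\mathbb Er^l-\mathbb Er'^l|\le\sum_{l>2K}(l+1)4^{-l}.\qquad∎$$

**Lemma 7.** *There is a random $G^\circ=\sum_l\beta_l^\circ/(b_l-\zeta)$, constructed independently of $\mathbf z$, with two properties. With high probability, at least $m-R$ of its coefficients vanish. Moreover, $\boldsymbol\xi^\circ=\mathcal E(\mathcal J_\Omega G^\circ,\mathbf w_{\Omega^c})$ satisfies*
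$$\mathrm{TV}(\boldsymbol\xi^\circ+\mathbf z,\ \boldsymbol\xi+\mathbf z)\to0.$$

*Proof. Step 1: conditional independence.* Condition on $\mathbf b$, on $\mathbf w_{\Omega^c}$, and on all coefficients other than $\boldsymbol\beta_I$. Call this information $\mathcal F$. Then $\boldsymbol\xi=\boldsymbol\xi_0+\mathbf E\boldsymbol\beta_I$, where $\boldsymbol\xi_0$ and $\mathbf E$ are fixed.

The matrix $\mathbf E$ is $\mathcal E$ times a matrix whose nonzero entries are $(b_i-\zeta_j)^{-1}$ and $(b_i-\zeta_j)^{-2}$, for $i\in I$ and $j\in\Omega$. By the definition of $I$ and (15), the absolute row and column sums of the latter are at most 13. Hence $\|\mathbf E\|_2^2\le3\cdot13^2<\kappa:=600$. Also, $\mathbf E$ is injective, by the same zero count that gave uniqueness of $G$.

The exponential factor in (16) is thus proportional to a Gaussian density in $\boldsymbol\beta_I$ with covariance $(\mathbf E^H\mathbf E)^{-1}\succ\mathbf I/\kappa$. Such a density is a mixture of Gaussian densities with covariance $\mathbf I/\kappa$. As in the Hubbard–Stratonovich transformation, we adjoin the center $\boldsymbol\nu$ of the mixture component as a random variable. Given $\mathcal F$ and $\boldsymbol\nu$, the $\beta_i$ with $i\in I$ are then independent, with densities proportional to
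$$|\beta|^2e^{-\kappa|\beta-\nu_i|^2}.\tag{20}$$

Choose an absolute $C_1$ so that the law (20) gives probability at most $c_0/4$ to $\{|\beta|\le14\}$ whenever $|\nu_i|>C_1$. By Hoeffding's inequality, with high probability at most $c_0L/2$ indices have both $|\nu_i|>C_1$ and $|\beta_i|\le14$. By Lemma 5, the set
$$I'=\{i\in I:|\nu_i|\le C_1\}$$
has at least $c_0L/2$ elements with high probability.

*Step 2: replacement.* Put $B=\max(2\kappa,4\kappa/\sigma_0^2)$. The variable $\sqrt{r/B}\,e^{\mathrm i\varphi}$ has density $\pi^{-1}B^2|\beta|^2e^{-B|\beta|^2}$. For $i\in I'$, we have $|\beta-\nu_i|^2\le2|\beta|^2+2C_1^2$. So the normalized density (20) is at least $\vartheta$ times this density, where $\vartheta\in(0,1)$ depends only on $\sigma_0$.

We may therefore generate the coefficients as follows. Mark each $i\in I'$ independently with probability $\vartheta$. Draw the marked coefficients as independent copies of $\sqrt{r/B}\,e^{\mathrm i\varphi}$, and the unmarked ones from the remaining part of (20). Define $G^\circ$ by replacing the marked coefficients with independent copies of $\sqrt{r'/B}\,e^{\mathrm i\varphi}$, taking $K=\lceil\log m\rceil$ in Lemma 6.

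To bound the total variation, condition on $\mathcal F$, $\boldsymbol\nu$ and the marks, and replace one coefficient at a time with the others held fixed. Only the component of the observation along the corresponding column $\mathbf E_i$ changes. Lemma 6 applies with
$$d=\frac{\|\mathbf E_i\|_2^2}{2\sigma_0^2B}\le\frac18.$$
The total cost is $O(LK16^{-K})=o(1)$.

Given $I'$, the number of vanishing coefficients is binomial with $|I'|$ trials and success probability $2\vartheta/((K+1)(K+2))$. With high probability it is at least
$$cL/K^2\ge c'm/\log^{15/4}m.$$
For large $m$, this exceeds $1+N/\log^4N\ge m-R$. ∎

### D. Completion of the proof

Write $\boldsymbol\xi^\circ=\mathcal E\mathcal JG^\circ+\mathcal E(\mathbf u',\mathbf v')$, where $\mathbf u'$ and $\mathbf v'$ vanish on $\Omega$. For $A>0$, define
$$x_1(t)=\frac A{\sqrt m}\sum_{j\notin\Omega}\omega_j^{t+2},$$
$$x_0(t)=(\mathcal E\mathcal JG^\circ)_t+\frac1{\sqrt m}\sum_{j\notin\Omega}(A+v_j')\,\omega_j^{t+2}\exp\Big(\frac{(t-m+1)u_j'}{mA\omega_j}\Big).$$
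The signal $\mathbf x_1$ has $m-L\le R$ exponentials. By (14) and Lemma 7, with high probability $\mathbf x_0$ has at most
$$(L-(m-R))+(m-L)=R$$
exponentials.

For fixed $m$, we have $\mathbf x_0-\mathbf x_1\to\boldsymbol\xi^\circ$ almost surely as $A\to\infty$. By dominated convergence, a deterministic $A$ can be chosen with
$$\mathrm{TV}(\mathbf x_0+\mathbf z,\ \mathbf x_1+\boldsymbol\xi^\circ+\mathbf z)\le1/m.$$
Redefine $\mathbf x_0=\mathbf 0$ on the exceptional event of Lemma 7, which changes its law by $o(1)$. Lemma 7 now gives
$$\mathrm{TV}(\mathbf x_0+\mathbf z,\ \mathbf x_1+\boldsymbol\xi+\mathbf z)\to0.$$
This is the first claim.

For the second, take $\sigma_1/\sigma_0>D^2$. The intervals $[\sigma_0/D,D\sigma_0]$ and $[\sigma_1/D,D\sigma_1]$ are disjoint. For any estimator, the two failure probabilities therefore sum to at least $1-o(1)$. ∎
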